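# Causal Effects with an Unobserved Exposure/Outcome Variable and Confounded Proxies: A Necessary and Sufficient Identification Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies when a causal effect can be identified if the exposure or the outcome is an unobserved categorical variable. Its proxies may be confounded with one another, confounded with the variable itself, and directly affected by covariates. Existing nonparametric criteria for this problem require three sets of variables that are conditionally independent given the unobserved variable. First, we show that a chain of pairwise conditional independences of odd length can replace these three sets. Next, we give graphical criteria that are necessary and sufficient for generic identifiability, for all diagrams in which the proxies have no children and share no c-component with the covariates. Finally, we show that once arrows between proxies are allowed, no criterion based on the diagram alone can be necessary and sufficient. The results tell investigators which patterns of correlated and differential measurement error a study can tolerate.

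## 1 INTRODUCTION

Whether a causal effect can be determined from the available data is the first question in any causal analysis. When the exposure and the outcome are both observed, graphical models answer it completely. Pearl (2000) and Tian and Pearl (2002) gave identification conditions for diagrams with unmeasured confounders. Shpitser and Pearl (2006) and Huang and Valtorta (2006) proved that the resulting procedures miss no identifiable effect.

In many studies, however, the exposure or the outcome is known only through proxies whose errors are related. In a trial of a treatment for depression, for example, two blinded assessors may rate the same interview and so share its peculiarities. Ratings by the patient and the physician may be influenced by knowledge of the treatment. Similarly, in nutritional studies, several self-reports of the same diet may share a reporting bias. Investigators need to know which of these flaws destroy identification.

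Kuroki and Cai (2008) identified causal effects with an unobserved exposure/outcome variable from three sets of variables that are independent given this variable and covariates. For two proxies confounded with the outcome and with each other, they derived bounds instead (see also Finkelstein et al., 2021). Three conditionally independent sets also underlie Kruskal (1977), Hu (2008), Allman et al. (2009) and Kuroki and Pearl (2014). The same is true of the recent work on hidden treatments and outcomes by Zhou and Tchetgen Tchetgen (2024) and Guo et al. (2026a, 2026b). All these conditions are only sufficient.

Necessary and sufficient conditions are known for other models. In the linear one-factor model with correlated errors, they involve odd cycles in a complementary graph (Stanghellini, 1997; Vicard, 2000; see also Leung et al., 2016). Stanghellini and Vantaggi (2013) treated local identification of undirected models with a hidden binary variable, and Allman et al. (2015) classified small binary Bayesian networks. These results do not cover categorical proxies with unrestricted unmeasured confounders.

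The purpose of this paper is to give a complete criterion for that situation, in the class of diagrams of Definition 1. Join two proxies when they are d-separated by the unobserved variable and the covariates. For an unobserved outcome, we prove that exactly two configurations give identification. One is a triangle. The other is a walk of odd length whose two ends are each unaffected by some covariate that predicts the outcome. The second configuration can occur when every proxy is confounded and no three conditionally independent sets exist. If neither occurs, almost every model can be deformed so that the causal effect changes and the observed distribution does not. We also give the complete criterion for an unobserved exposure, and illustrate the results with a hypothetical clinical trial.

## 2 PRELIMINARIES

### 2.1 CAUSAL DIAGRAMS

A causal diagram $G$ is a directed acyclic graph to which bi-directed arrows may be added. A *model* for $G$ attaches mutually independent unmeasured variables to the bi-directed arrows. It gives each vertex a *table*, that is, a conditional distribution given its parents and the unmeasured variables on its arrows. Every vertex has a finite number, at least two, of categories, and the joint distribution $f$ of the vertices is strictly positive. The causal effect $f(y|\mathrm{set}(X=x))$ is the distribution of $Y$ when the table of $X$ is replaced by the point mass at $x$.

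A *c-component* is a maximal set of vertices connected by bi-directed arrows. If a set $\boldsymbol V$ contains the parents of all its members, then summing out the remaining variables gives

$$f(\boldsymbol v)=\prod_C Q_C . \tag{1}$$

Here $C$ ranges over the c-components of the subgraph on $\boldsymbol V$, and $Q_C$ is the product of the tables of $C$, averaged over the unmeasured variables. Thus $Q_C$ depends only on the values of $C$ and its parents (Tian and Pearl, 2002).

### 2.2 MEASUREMENT DIAGRAMS AND IDENTIFIABILITY

Let $U$ be the unobserved exposure or outcome, with categories $u_1,\dots,u_k$. All other vertices are observed.

**DEFINITION 1**
Let $\boldsymbol S$ be the set of children of $U$, called *proxies*, and let $\boldsymbol Z$ be the set of the other observed variables, called *covariates*. Then $G$ is a *measurement diagram* if

(i) no proxy has a child;

(ii) no c-component contains both a proxy and a covariate. □

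Arrows from covariates to proxies, bi-directed arrows among proxies, and the graph among covariates are all arbitrary. The variable $U$ may be confounded either with proxies or with covariates.

The data cannot name the categories of $U$. As in Kuroki and Cai (2008), we fix the labels by

$$f(u_1|\boldsymbol z)<\cdots<f(u_k|\boldsymbol z)\quad\text{for all }\boldsymbol z. \tag{2}$$

Give each unmeasured variable a finite number of states, large enough for the constructions in section 4.2. Let $\theta$ consist of the distributions of these variables and all the tables, with positive entries.

**DEFINITION 2**
A causal effect is *identifiable at* $\theta$ if it has the same value in every model for $G$ that satisfies (2) and has the same observed distribution. The unmeasured variables of these competing models are unrestricted. The effect is *generically identifiable* if it is identifiable at Lebesgue-almost all $\theta$ satisfying (2). □

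We repeatedly use the fact that a rational function of $\theta$ that is nonzero somewhere is nonzero almost everywhere. A prime denotes transposition and $\boldsymbol 1$ denotes a vector of ones. We write

$$\pi(\boldsymbol z)=(f(u_1|\boldsymbol z),\dots,f(u_k|\boldsymbol z))',\qquad D(\boldsymbol z)=\mathrm{diag}\,\pi(\boldsymbol z).$$

## 3 IDENTIFICATION OF CAUSAL EFFECTS

In this section $G$ is any causal diagram and $\boldsymbol Z$ is any set of observed variables. Let $m$ be odd, and let $S_0,\dots,S_m$ be observed variables or sets of variables outside $\boldsymbol Z$, not necessarily distinct. Group the domain of each into $k$ classes, and consider the $k\times k$ matrices

$$P_{ij}(\boldsymbol z)=\bigl(f(s_i,s_j|\boldsymbol z)\bigr)_{s_i,s_j},\qquad F_i(\boldsymbol z)=\bigl(f(s_i|u,\boldsymbol z)\bigr)_{u,s_i}.$$

In each stratum $\boldsymbol z$, define

$$R=P_{01}P_{21}^{-1}P_{23}P_{43}^{-1}\cdots P_{m-1,m}, \tag{3}$$

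so that $R=P_{01}$ when $m=1$.

Take $Z_a,Z_b\in\boldsymbol Z$. Let $\boldsymbol z^a$ and $\boldsymbol z^b$ be obtained from $\boldsymbol z$ by changing the value of $Z_a$ and of $Z_b$, respectively. If $a\ne b$, let $\boldsymbol z^{ab}$ have both changes. Put

$$M(\boldsymbol z)=\begin{cases}R(\boldsymbol z)R(\boldsymbol z^a)^{-1}, & a=b,\\ R(\boldsymbol z)R(\boldsymbol z^b)^{-1}R(\boldsymbol z^{ab})R(\boldsymbol z^a)^{-1}, & a\neq b.\end{cases}$$

**THEOREM 1**
Suppose that

(i) $S_{i-1}\perp\!\!\!\perp S_i\mid \{U\}\cup\boldsymbol Z$ for $i=1,\dots,m$;

(ii) $S_0\perp\!\!\!\perp Z_a\mid\{U\}\cup\boldsymbol Z\setminus\{Z_a\}$ and $S_m\perp\!\!\!\perp Z_b\mid\{U\}\cup\boldsymbol Z\setminus\{Z_b\}$;

(iii) the matrices $P_{i-1,i}$ are nonsingular in the strata used, and $M(\boldsymbol z)$ has $k$ distinct eigenvalues.

Then $\pi(\boldsymbol z),F_0(\boldsymbol z),\dots,F_m(\boldsymbol z)$ are determined by the observed distribution, up to a common permutation of the categories of $U$. □

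**PROOF OF THEOREM 1**
By (i), $P_{ij}=F_i'DF_j$ when $|i-j|=1$. By (iii), every $F_i$ is therefore nonsingular. Since

$$(F_0'DF_{i-1})(F_i'DF_{i-1})^{-1}(F_i'DF_{i+1})=F_0'DF_{i+1},$$

induction gives $R=F_0'DF_m$. In other words, $R$ is the joint distribution that $S_0$ and $S_m$ would have if they were conditionally independent.

By (ii), $F_0$ does not change with $Z_a$ and $F_m$ does not change with $Z_b$. Substitution gives

$$M(\boldsymbol z)=F_0(\boldsymbol z)'\,\Lambda\,F_0(\boldsymbol z)'^{-1},\qquad \Lambda=\begin{cases}D(\boldsymbol z)D(\boldsymbol z^a)^{-1}, & a=b,\\ D(\boldsymbol z)D(\boldsymbol z^b)^{-1}D(\boldsymbol z^{ab})D(\boldsymbol z^a)^{-1}, & a\ne b.\end{cases} \tag{4}$$

The matrix $\Lambda$ is diagonal with distinct entries. Hence the rows of $F_0(\boldsymbol z)$ are the eigenvectors of $M(\boldsymbol z)$, scaled to sum to one. The other quantities follow successively from

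$$\pi=F_0'^{-1}\bigl(f(s_0|\boldsymbol z)\bigr)_{s_0},\qquad F_j=D^{-1}F_i'^{-1}P_{ij}. \tag{5}$$

Q.E.D.

The second equation in (5) holds for any $S_j$ that is conditionally independent of $S_i$, whatever its number of categories. Conditions (i) and (ii) can be checked by d-separation, and (iii) concerns only the observed distribution.

**COROLLARY 1**
If (2) and the conditions of Theorem 1 hold for every $\boldsymbol z$, then $f(u,\boldsymbol z)$ is identifiable. So is every causal effect that can be computed from it, for example by the back door or front door criterion. □

The case $m=1$, $a=b$ is the argument of Kuroki and Cai (2008), whose eigenvalue method goes back to Anderson (1954). The four-factor form of $M$ is a device of Hu and Shum (2012). Ibrahim and Fu (2021) used three-factor products like (3) to impute missing pairwise tables of independent annotators. Here (3) removes the confounding between $S_0$ and $S_m$, or creates an independent replicate of a single proxy when $S_0=S_m$.

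As an illustration, consider Fig. 1, where $U=Y$.

$$X\to Y,\qquad Y\to S_0,S_1,S_2,S_3,\qquad X\to S_1,S_2,$$
$$S_0\leftrightarrow S_2,\qquad S_0\leftrightarrow S_3,\qquad S_1\leftrightarrow S_3 .$$

Fig. 1: The arrows of a diagram in which every proxy is confounded

The non-adjacent pairs of observed variables form the five-cycle $X,S_0,S_1,S_2,S_3$. Among any three observed variables, two are thus adjacent. No three sets are mutually d-separated, whatever the conditioning set. Nevertheless, (i) and (ii) hold with $m=3$ and $Z_a=Z_b=X$. They still hold if $Y\leftrightarrow S_1$ is added.

## 4 A NECESSARY AND SUFFICIENT CRITERION

### 4.1 FORMULATION

In sections 4.1–4.4, $G$ is a measurement diagram and each proxy $S_i$ has categories $0,\dots,d_i-1$ with $d_i\ge k$. This is no restriction when $U$ is dichotomous. When Theorem 1 is applied, the categories $k-1,\dots,d_i-1$ form one class.

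Let $\boldsymbol B$ be the set of covariates that lie in, or are parents of, the c-component of $U$ in the subgraph on $\boldsymbol Z\cup\{U\}$. If $U$ is not confounded with a covariate, $\boldsymbol B$ is simply the set of its parents. By (1), $\pi(\boldsymbol z)$ depends on $\boldsymbol z$ only through $\boldsymbol B$.

**DEFINITION 3**

(i) The *separation graph* $H$ is the undirected graph on $\boldsymbol S$ in which distinct proxies $S_i,S_j$ are adjacent unless $G$ contains $S_i\leftrightarrow S_j$ or $S_i\leftrightarrow U\leftrightarrow S_j$.

(ii) A proxy $S_i$ is *blind* to $Z_a\in\boldsymbol B$ if $G$ contains neither $Z_a\to S_i$ nor $U\leftrightarrow S_i$. It is an *anchor* if it is blind to some member of $\boldsymbol B$.

(iii) A connected component of $H$ is *rigid* if it contains a triangle, or a walk of odd length from an anchor to an anchor. The walk may repeat vertices and its ends may coincide. □

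A non-rigid component has no triangle. If it has an anchor, it is bipartite with all its anchors on the same side. Rigidity can therefore be decided in polynomial time, by a search for triangles and a two-colouring.

Let $\boldsymbol T_i$ consist of the covariate parents of $S_i$, together with $\boldsymbol B$ if $U\leftrightarrow S_i$. Then $S_i$ is an anchor exactly when $\boldsymbol B\not\subseteq\boldsymbol T_i$.

Call a nonempty set $C$ of proxies a *block* if it is connected in the complement of $H$, and put $\boldsymbol T_C=\bigcup_{S_i\in C}\boldsymbol T_i$. Every nonempty $A\subseteq\boldsymbol S$ splits into maximal blocks $C_1,\dots,C_r$. Members of different $C_j$ are adjacent in $H$.

At most one $C_j$ contains a proxy with a bi-directed arrow to $U$. By Definition 1, this block together with $U$ is a c-component of the subgraph on $\boldsymbol Z\cup\{U\}\cup A$, and each other $C_j$ is a c-component by itself. Dividing (1) for this subgraph by (1) for $\boldsymbol Z\cup\{U\}$ gives

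$$f(s_A|u,\boldsymbol z)=\prod_{j=1}^r f(s_{C_j}|u,\boldsymbol z), \tag{6}$$

where $f(s_C|u,\boldsymbol z)$ depends on $\boldsymbol z$ only through $\boldsymbol T_C$.

For a block $C$, let $q_C(\boldsymbol z)$ be the matrix of the probabilities $f(s_C|u,\boldsymbol z)$. Its rows are indexed by $u$ and its columns by the values $s_C$ that have no zero entry. Let $q$ be the vector of all these entries, over all blocks $C$ and all values of $\boldsymbol T_C$. These are conditional versions of the Möbius parameters of Drton and Richardson (2008).

### 4.2 CONSTRUCTION OF MODELS

The following construction perturbs the uniform distribution, in the manner of Evans (2018).

Take a finite list of *terms* $t$. Each term consists of a vertex set $V_t$, a spanning tree of bi-directed arrows on $V_t$, and a small function $\phi_{tV}$ for each $V\in V_t$. This function depends on $V$ and its parents, and sums to zero over the categories of $V$.

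For each term and each arrow of its tree, include an independent fair sign $\pm1$ in the unmeasured variable on that arrow. Let $\epsilon_{tV}$ be the product of the signs of $t$ on the arrows at $V$, an empty product being $1$. Define the table of $V$ as the uniform distribution multiplied by

$$1+\sum_{t:\,V\in V_t}\epsilon_{tV}\phi_{tV}.$$

Expand the product of all tables and average over the signs. A summand survives only if each term is selected at all of its vertices or at none. Thus

$$f\ \propto\ \sum_{\mathcal T}\prod_{t\in\mathcal T}\Phi_t,\qquad \Phi_t=\prod_{V\in V_t}\phi_{tV}, \tag{7}$$

where $\mathcal T$ ranges over the families of terms with pairwise disjoint vertex sets, including the empty family. The constant of proportionality is the uniform probability.

**LEMMA 1**
For almost all $\theta$, the following hold in every stratum.

(a) Each grouped matrix $F_i$ is nonsingular, and the $k$ ratios $f(S_i=1|u,\boldsymbol z)/f(S_i=0|u,\boldsymbol z)$ are distinct.

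(b) For $Z_a,Z_b\in\boldsymbol B$, the matrix $\Lambda$ in (4) has distinct diagonal entries.

(c) If $Z_a\in\boldsymbol B$ has at least $k$ categories, the vectors $\pi(\boldsymbol z)$ obtained by varying $Z_a$ alone span $\mathbb R^k$. □

**PROOF OF LEMMA 1**
Each of these finitely many requirements is the non-vanishing of a rational function, so it is enough to meet each at one $\theta$. For (a), let the table of $S_i$ depend on $u$ only. It can then be chosen freely.

For (b) and (c), let every $V_t$ be the c-component of $U$ in the subgraph on $\boldsymbol Z\cup\{U\}$. No two terms are disjoint, so (7) gives $f\propto1+\sum_t\Phi_t$. Every member of $\boldsymbol B$ lies in $V_t$ or is a parent of it. Hence $\Phi_t$ can be any small product $\chi(u)\prod_{Z_c\in\boldsymbol B}\chi_c(z_c)$ of functions that sum to zero. Adding such terms, we obtain

$$f(u|\boldsymbol z)=\{1+\psi(u,\boldsymbol z_{\boldsymbol B})\}/k$$

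for any small array $\psi$ that sums to zero in each argument.

For (b), use one product in which $\chi$ has distinct values. Let each $\chi_c$ equal $1$ at the given $\boldsymbol z$, and let $\chi_a,\chi_b$ equal $-1$ at the changed values. The entries of $\Lambda$ are then $\{1+\chi(u)\}/\{1-\chi(u)\}$ or their squares, which are distinct.

For (c), take $\psi=\psi_0(u,z_a)\prod_{c\ne a}\chi_c(z_c)$, where $\psi_0$ has rank $k-1$ and zero row and column sums. The matrix with entries $1+\psi_0(u,z_a)$ has rank $k$. Q.E.D.

Call $\theta$ *regular* if the derivative of $q$ with respect to the tables of the proxies is surjective at $\theta$.

**LEMMA 2**

(a) There is a regular $\theta_0$ at which $f$ is uniform. Consequently, almost all $\theta$ are regular.

(b) Let $\theta_*$ be regular. For all $\theta$ near $\theta_*$ and all $\tilde q$ near $q(\theta_*)$, one can obtain $q=\tilde q$ by changing only the tables of the proxies in $\theta$. □

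**PROOF OF LEMMA 2**
Part (b) is the implicit function theorem.

For (a), use one term $t=(C,u^*,\boldsymbol z^*,s_C^*)$ for each coordinate of $q$. Let $V_t=C\cup\{U\}$ if a member of $C$ has a bi-directed arrow to $U$, and $V_t=C$ otherwise. With $[\,\cdot\,]$ an indicator and $\eta>0$ small, put

$$\phi_{tS_i}=\eta\,\bigl([s_i=s_i^*]-[s_i=0]\bigr)\,[\text{the parents of }S_i\text{ agree with }(u^*,\boldsymbol z^*)],$$

and, if $U\in V_t$,

$$\phi_{tU}=\eta\,\bigl([u=u^*]-1/k\bigr)\,[\text{the parents of }U\text{ agree with }\boldsymbol z^*].$$

At one proxy of each term, replace $\eta$ by a variable $\alpha_t$. Let $\theta_0$ be the point where all $\alpha_t=0$. By (7), $f$ is uniform there.

The $\alpha_t$ occur only in tables of proxies, so $f(u,\boldsymbol z)$ stays uniform as they vary. By (7), the derivative of $f(\boldsymbol s|u,\boldsymbol z)$ with respect to $\alpha_t$ at $\theta_0$ is a positive multiple of

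$$[u=u^*,\ \boldsymbol z_{\boldsymbol T_C}=\boldsymbol z^*]\prod_{S_i\in C}\bigl([s_i=s_i^*]-[s_i=0]\bigr).$$

Summing this over any member of $C$ gives zero. To first order, $\alpha_t$ therefore affects only blocks that contain $C$. Among the coordinates of $C$ itself, it affects only the coordinate $t$. When the blocks are ordered by size, the Jacobian $\partial q/\partial\alpha$ is triangular with nonzero diagonal. Q.E.D.

The next lemma compares two models. Quantities of the second carry a tilde. For each block $C$, fix a representative $S_{i(C)}\in C$.

**LEMMA 3**
Suppose that $\tilde f(\boldsymbol z)=f(\boldsymbol z)$ and that there are $k\times k$ matrices $g_i(\boldsymbol z)$ such that, in every stratum,

$$g_i'\tilde\pi=\pi\ \text{ for every proxy }S_i,\qquad g_i'\tilde Dg_j=D\ \text{ for every edge }S_iS_j\text{ of }H, \tag{8}$$

$$\tilde q_C=g_{i(C)}\,q_C\ \text{ for every block }C. \tag{9}$$

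Suppose also that $g_i=I$ on every component of $H$ that contains a triangle. Then the two models have the same observed distribution. □

**PROOF OF LEMMA 3**
By inclusion and exclusion, $f(\boldsymbol s|\boldsymbol z)$ is determined by the probabilities $f(s_A|\boldsymbol z)$ for nonempty $A$ and $s_A$ without zero entries. Apply (6), and let $r$ be the number of maximal blocks of $A$.

If $r=1$, these probabilities form the vector $\pi'q_A$, which equals $\tilde\pi'\tilde q_A$ by (8) and (9).

If $r=2$, they form the matrix $q_{C_1}'Dq_{C_2}$. The representatives of $C_1$ and $C_2$ are adjacent in $H$, so this equals $\tilde q_{C_1}'\tilde D\tilde q_{C_2}$.

If $r\ge3$, then $A$ lies in one component of $H$, and this component contains a triangle. There $g_i=I$, which also forces $\tilde\pi=\pi$. Nothing in the expression for $f(s_A|\boldsymbol z)$ has changed. Q.E.D.

When we use (9) to define $\tilde q$, each $g_i$ must depend on $\boldsymbol z$ only through $\boldsymbol T_i$. A function of $\pi(\boldsymbol z)$ meets this requirement whenever $S_i$ is not an anchor.

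### 4.3 UNOBSERVED OUTCOME VARIABLE

**THEOREM 2**
Let $U=Y$ and $X\in\boldsymbol Z$, and suppose that $f(y|\mathrm{set}(X=x))$ would be identifiable if $Y$ were observed. Then it is generically identifiable if and only if $H$ has a rigid component.

If $H$ has no rigid component, the following holds for almost all $\theta$. For every matrix $K$ near $I$ with unit column sums, there is a model with the same observed distribution in which each vector $(f(y|\mathrm{set}(X=x)))_y$ is multiplied by $K$. □

**PROOF OF THEOREM 2**
*Sufficiency.* Any model on $\boldsymbol Z\cup\{Y\}$ extends to $G$ by giving the proxies uniform tables. The hypothesis therefore implies that the effect is determined by $f(y,\boldsymbol z)$, and it is enough to identify $\pi(\boldsymbol z)$.

Suppose that $H$ has an odd walk between anchors blind to $Z_a$ and $Z_b$. Conditions (i) and (ii) of Theorem 1 hold in every model by (6). Condition (iii) holds for almost all $\theta$ by Lemma 1(a) and (b), and then also in every model with the same observed distribution. Theorem 1 and (2) determine $\pi(\boldsymbol z)$.

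Suppose instead that $S_i,S_j,S_l$ form a triangle. By (6), they are mutually independent given $U$ and $\boldsymbol Z$. Apply Theorem 1 to the chain $S_i,S_j$, with conditioning set $\boldsymbol Z\cup\{S_l\}$ and $Z_a=Z_b=S_l$. Comparing $S_l=1$ with $S_l=0$, the entries of $\Lambda$ are proportional to the ratios in Lemma 1(a). This determines $F_i(\boldsymbol z)$ up to labels, and (5) and (2) determine $\pi(\boldsymbol z)$.

*Necessity.* Suppose that no component is rigid, and let $\theta$ be regular. Multiply the table of $U$, regarded as a column vector for each value of its conditioning variables, by $K$. For $K$ near $I$ this is a positive table. The distribution $f(\boldsymbol z)$ is unchanged, and $\tilde\pi=K\pi$.

A component of $H$ with an anchor is bipartite with all anchors on one side. Put

$$g_i=\begin{cases}K'^{-1}&\text{on the side of the anchors},\\ \tilde D^{-1}KD&\text{on the other side}.\end{cases} \tag{10}$$

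Condition (8) follows from

$$K^{-1}\tilde\pi=\pi,\qquad DK'\tilde D^{-1}\tilde\pi=DK'\boldsymbol 1=\pi,\qquad K^{-1}\tilde D\,\tilde D^{-1}KD=D.$$

Now consider a component without an anchor. The entrywise square roots $\sqrt\pi$ and $\sqrt{\tilde\pi}$ are unit vectors. Let $O$ be the rotation in their plane that takes the first to the second, with $O=I$ if they coincide. On the whole component put

$$g_i=\tilde D^{-1/2}OD^{1/2}.$$

Then $g_i'\tilde Dg_j=D$ and $g_i'\tilde\pi=D^{1/2}O'\sqrt{\tilde\pi}=\pi$, so (8) holds here too.

At an anchor, $g_i$ is constant. At any other proxy, it depends only on $\boldsymbol B\subseteq\boldsymbol T_i$. Thus (9) defines a vector $\tilde q$, and $\tilde q\to q(\theta)$ as $K\to I$. By Lemma 2(b), we can attain $\tilde q$ by changing the tables of the proxies. Since $H$ has no triangle, Lemma 3 shows that the observed distribution is unchanged. Condition (2) is preserved for $K$ near $I$.

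Finally, the causal effect is linear in the table of $Y$ and does not involve the tables of the proxies. It is therefore multiplied by $K$. For the first unit vector $\delta$ and small $\varepsilon>0$, the choice

$$K=(1-\varepsilon)I+\varepsilon\,\delta\boldsymbol 1' \tag{11}$$

strictly increases $f(y_1|\mathrm{set}(X=x))$. Q.E.D.

For two mutually confounded proxies, $H$ has no edge, which explains why Kuroki and Cai (2008) needed bounds. In Fig. 1, $H$ is the path $S_0,S_1,S_2,S_3$ with anchors at both ends. The effect is generically identifiable, and ceases to be so if any one proxy is dropped. If $H$ is a five-cycle, a single anchor suffices. Without an anchor the five-cycle does not suffice, in contrast with the linear one-factor model.

Condition (2) can often be weakened. Suppose that, for each member of $\boldsymbol B$, some proxy in a given rigid component is blind to it. The matrix $F_i$ of that proxy matches the labels across the values of this covariate, and $\pi$ generically matches them across covariates outside $\boldsymbol B$. The labels then have to be fixed in only one stratum.

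With one more category per proxy, the pattern of errors need not be known in advance. The next result uses rank tests of the kind employed by Anandkumar et al. (2012).

**COROLLARY 2**
Suppose that all $d_i\ge k+1$. For almost all $\theta$, the criterion of Theorem 2 can be checked from the observed distribution and the subgraph on $\boldsymbol Z\cup\{Y\}$ alone. When it holds, these also give $k$ and, under (2), the causal effect. □

**PROOF OF COROLLARY 2**
Consider the ungrouped matrices $P_{ij}(\boldsymbol z)$. If $S_i,S_j$ are adjacent in $H$, then $P_{ij}=F_i'DF_j$. By Lemma 1(a), it has rank $k$ and its column space is the row space of $F_i$.

If they are not adjacent, then $\{S_i\}$, $\{S_j\}$ and $\{S_i,S_j\}$ are all blocks. By Lemma 2, $P_{ij}$ ranges over a set of probability tables with nonempty interior, so it has full rank for almost all $\theta$. The rank-deficient pairs are thus the edges of $H$, and their rank is $k$.

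If $Z_a\notin\boldsymbol T_i$, the row space of $F_i$ does not change with $Z_a$. If $Z_a\in\boldsymbol T_i$, then $F_i(\boldsymbol z)$ and $F_i(\boldsymbol z^a)$ can be varied separately by Lemma 2. Since $d_i>k$, their row spaces differ for almost all $\theta$. This determines $\boldsymbol T_i$ for every non-isolated vertex of $H$, which is all that the proof of Theorem 2 needs. Q.E.D.

### 4.4 UNOBSERVED EXPOSURE VARIABLE

Now let $U=X$, and let the outcome $Y$ be a child of $X$, so that $Y$ is a vertex of $H$. If $X\leftrightarrow Y$, the effect is not identifiable even when $X$ is observed (Pearl, 2000). Otherwise $\boldsymbol Z$ satisfies the back door criterion, and

$$f(y|\mathrm{set}(X=x))=\sum_{\boldsymbol z}f(y|x,\boldsymbol z)f(\boldsymbol z). \tag{12}$$

**THEOREM 3**
Suppose that $G$ does not contain $X\leftrightarrow Y$ and that every member of $\boldsymbol B$ has at least $k$ categories. Then $f(y|\mathrm{set}(X=x))$ is generically identifiable if and only if one of the following holds:

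(i) the component of $H$ containing $Y$ is rigid;

(ii) this component contains an anchor, and another component is rigid. □

**PROOF OF THEOREM 3**
*Sufficiency.* The proof of Theorem 2 determines $\pi$, and also $F_i$ for one proxy in each rigid component.

In case (ii), let $S_i$ be an anchor in the component of $Y$, blind to $Z_a$. In the equation $(f(s_i|\boldsymbol z))_{s_i}=F_i'\pi(\boldsymbol z)$, the matrix $F_i$ is constant as $Z_a$ varies. Lemma 1(c) therefore determines $F_i$, with or without grouping.

In both cases, one matrix $F_i$ in the component of $Y$ is known. Applying (5) along a walk to $Y$, without grouping in the last step, gives $f(y|x,\boldsymbol z)$. If $Y$ is isolated, it is itself the anchor in (ii) and no step is needed. Equation (12) gives the effect.

*Necessity.* Suppose that (i) and (ii) fail. Put $h(\boldsymbol z)=(f(Y=1|x,\boldsymbol z))_x$ and $e=\sum_{\boldsymbol z}f(\boldsymbol z)h(\boldsymbol z)$. By (12), $e$ is the vector of causal risks. There are two cases.

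First, suppose that the component of $Y$ has no anchor. It has no triangle either. Keep $\tilde\pi=\pi$, and put

$$g_i=2\,\boldsymbol 1\pi'-I$$

on this component and $g_i=I$ elsewhere. Direct multiplication verifies (8) and $g_i\boldsymbol 1=\boldsymbol 1$.

At the point $\theta_0$ of Lemma 2, all rows of each $q_C$ are equal, so (9) gives $\tilde q=q$. By continuity and Lemma 2(b), $\tilde q$ is attainable for every $\theta$ in a neighbourhood of $\theta_0$. By Lemma 3, the new model has the same observed distribution. However,

$$\tilde e=2f(Y=1)\boldsymbol 1-e,$$

so every causal risk difference changes sign. The neighbourhood contains an open set satisfying (2), as is seen by perturbing the table of $X$. Since $e$ is non-constant for almost all $\theta$, identifiability fails on a set of positive measure.

Second, suppose that the component of $Y$ has an anchor. Then no component is rigid. Apply the construction in the proof of Theorem 2, which did not use the role of $U$, with $K$ as in (11). Consider the nonempty open set of $\theta$ satisfying (2) on which the first entry $h_1(\boldsymbol z)$ exceeds all other entries of $h(\boldsymbol z)$, for every $\boldsymbol z$.

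If $Y$ is on the side of the anchors, (10) gives $\tilde e=K'^{-1}e$. This differs from $e$ because $e$ is non-constant. If $Y$ is on the other side, then in every stratum

$$\tilde h_1=\frac{(1-\varepsilon)\pi_1h_1+\varepsilon\,\pi'h}{(1-\varepsilon)\pi_1+\varepsilon}<h_1,$$

so $\tilde e_1<e_1$. Identifiability fails at almost every point of this open set. Q.E.D.

### 4.5 ARROWS BETWEEN PROXIES

It is natural to ask for a criterion covering all diagrams, at least when all observed variables have many categories. The next result shows that none exists.

**THEOREM 4**
Let $Y$ be unobserved with $k$ categories in the diagram

$$X\to Y,\qquad Y\to S_1,S_2,S_3,\qquad X\to S_2,\qquad S_1\to S_2\to S_3 .$$

Let $X,S_1,S_3$ each have $d\ge2k$ categories. If $S_2$ has $d$ categories, $f(y|\mathrm{set}(X=x))$ is generically identifiable. If $S_2$ has $d^2$ categories, it is identifiable at almost no $\theta$. □

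**PROOF OF THEOREM 4**
For each category $c$ of $S_2$, let $N_c$ be the $k\times d^2$ matrix of $f(y,x,s_1,S_2=c)$, and let $E_c$ be the $k\times d$ matrix of $f(s_3|y,S_2=c)$. The observed distribution consists of the products $N_c'E_c$.

Apart from positivity and normalization, the diagram requires only that each row of $N=\sum_cN_c$, read as a $d\times d$ matrix, has rank one. Row $y$ is $a_yb_y'$, where $a_y=(f(x,y))_x$ and $b_y=(f(s_1|y))_{s_1}$. The causal effect is $f(y|x)$.

Generically, the $a_y$ are linearly independent, so are the $b_y$, and all $N_c,E_c$ have rank $k$. Any model with the same observed distribution then has

$$\tilde N_c=K_cN_c,\qquad \tilde E_c=K_c'^{-1}E_c \tag{13}$$

for nonsingular matrices $K_c$. These have unit column sums, because $E_c$ and $\tilde E_c$ have unit row sums.

Let $S_2$ have $d$ categories, and let $W$ be the $k^2$-dimensional span of all products $a_yb_{y^*}'$. The observed matrix $\sum_ya_yb_y'=\sum_y\tilde a_y\tilde b_y'$ has rank $k$, so the rows of $\tilde N$ lie in $W$. Given $N$, the $k(d-1)$ rows of the matrices $N_c$ with $c\ne0$ can be any small positive vectors. Since $k^2+k(d-1)\le d^2$, they are generically independent modulo $W$. From

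$$\tilde N=K_0N+\sum_{c\ne0}(K_c-K_0)N_c,$$

we obtain $K_c=K_0$ for all $c$. A linear combination of the $a_yb_y'$ has rank one only if exactly one coefficient is nonzero. Thus $K_0$ is a permutation matrix, and (2) gives $K_0=I$.

Let $S_2$ have $d^2$ categories. The matrix obtained by stacking all $N_c$ generically has full column rank. Let $L$ be a left inverse of it. For $K$ near $I$ with unit column sums, transform the families $(a_y)$ and $(b_y)$ in the index $y$ by $K$ and $K'^{-1}$, respectively. Let $\tilde N$ have rows $\tilde a_y\tilde b_y'$. Then $\boldsymbol 1'\tilde N=\boldsymbol 1'N$. Define

$$(K_0-I,\ K_1-I,\ \dots)=(\tilde N-N)L .$$

Each $K_c$ is near $I$ and has unit column sums, and $\sum_cK_cN_c=\tilde N$. Hence (13) defines a model with the same observed distribution, in which $(f(y|x))_y$ is multiplied by $K$. Q.E.D.

## 5 EXAMPLE

Consider a hypothetical randomized trial described by Fig. 1, with the following dichotomous variables:

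$X$: treatment ($x_1$: active; $x_0$: control),

$Y$: remission ($y_1$: yes; $y_2$: no), which is unobserved,

$S_0,S_3$: ratings by two blinded assessors,

$S_1,S_2$: ratings by two assessors who know the treatment.

We generated the data with $f(y_1|x_0)=0.2$ and $f(y_1|x_1)=0.4$. The probabilities of a positive rating given $(y_1,y_2)$ are $(0.7,0.3)$ for $S_0$ and $S_3$. Under $x_0$ and $x_1$ respectively, they are $(0.8,0.3)$ and $(0.9,0.6)$ for $S_1$, and $(0.7,0.2)$ and $(0.9,0.4)$ for $S_2$. Each bi-directed arrow carries a fair sign that shifts the probabilities at both of its ends. The shift is $\pm0.2$ for $S_0\leftrightarrow S_3$ and $\pm0.05$ for the other two arrows.

Table 1. Probability that the listed ratings are all positive

| | $S_0$ | $S_1$ | $S_2$ | $S_3$ | $S_0,S_1$ | $S_1,S_2$ | $S_2,S_3$ | $S_0,S_3$ |
|---|---|---|---|---|---|---|---|---|
| $x_0$ | 0.38 | 0.40 | 0.30 | 0.38 | 0.184 | 0.160 | 0.146 | 0.210 |
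| $x_1$ | 0.46 | 0.72 | 0.60 | 0.46 | 0.360 | 0.468 | 0.324 | 0.290 |

With the negative rating listed first, equation (3) gives

$$R(x_0)=\begin{pmatrix}0.41&0.21\\0.21&0.17\end{pmatrix},\qquad R(x_1)=\begin{pmatrix}0.33&0.21\\0.21&0.25\end{pmatrix}.$$

The matrix $R(x_1)R(x_0)^{-1}$ has eigenvalues $2$ and $0.75$, with eigenvectors $(0.3,0.7)'$ and $(0.7,0.3)'$. Equation (5) then recovers the true values

$$f(y_1|\mathrm{set}(X=x_0))=\frac{0.38-0.3}{0.7-0.3}=0.2,\qquad f(y_1|\mathrm{set}(X=x_1))=\frac{0.46-0.3}{0.7-0.3}=0.4 .$$

An analyst who discarded the unblinded ratings and treated the blinded ones as conditionally independent would use $P_{03}$ in place of $R$. This gives $0.288$ and $0.429$, a risk ratio of $1.49$ instead of $2$. The unblinded ratings are biased, but they are what allows the error shared by the blinded ratings to be removed.

## 6 DISCUSSION

This paper determined when the causal effect with an unobserved categorical exposure/outcome variable is generically identifiable in a measurement diagram. Three conditionally independent sets of variables are not necessary. Triangles and odd walks between anchors are the only sources of identification, and both lead to explicit formulas.

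Theorem 1 remains valid outside this class of diagrams, while Theorem 4 shows that a complete answer there must involve the numbers of categories. We have not obtained complete criteria for proxies confounded with covariates, for proxies with fewer than $k$ categories, or for a continuous unobserved variable.

## REFERENCES

Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37, 3099–3132.

Allman, E. S., Rhodes, J. A., Stanghellini, E. and Valtorta, M. (2015). Parameter identifiability of discrete Bayesian networks with hidden variables. *Journal of Causal Inference*, 3, 189–205.

Anandkumar, A., Hsu, D., Huang, F. and Kakade, S. M. (2012). Learning mixtures of tree graphical models. *Advances in Neural Information Processing Systems*, 25.

Anderson, T. W. (1954). On estimation of parameters in latent structure analysis. *Psychometrika*, 19, 1–10.

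Drton, M. and Richardson, T. S. (2008). Binary models for marginal independence. *Journal of the Royal Statistical Society B*, 70, 287–309.

Evans, R. J. (2018). Margins of discrete Bayesian networks. *Annals of Statistics*, 46, 2623–2656.

Finkelstein, N., Adams, R., Saria, S. and Shpitser, I. (2021). Partial identifiability in discrete data with measurement error. *Proceedings of UAI*.

Guo, H., Ghassami, A., Shpitser, I. and Ogburn, E. L. (2026a). Proximal causal inference for hidden outcomes. arXiv:2605.09849.

Guo, H., Ghassami, A., Shpitser, I. and Ogburn, E. L. (2026b). Functional estimation under proxy-based full-law identification. arXiv:2609.15899.

Hu, Y. (2008). Identification and estimation of nonlinear models with misclassification error using instrumental variables: a general solution. *Journal of Econometrics*, 144, 27–61.

Hu, Y. and Shum, M. (2012). Nonparametric identification of dynamic models with unobserved state variables. *Journal of Econometrics*, 171, 32–44.

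Huang, Y. and Valtorta, M. (2006). Pearl's calculus of intervention is complete. *Proceedings of UAI*.

Ibrahim, S. and Fu, X. (2021). Crowdsourcing via annotator co-occurrence imputation and provable symmetric nonnegative matrix factorization. *Proceedings of ICML*.

Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18, 95–138.

Kuroki, M. and Cai, Z. (2008). The evaluation of causal effects in studies with an unobserved exposure/outcome variable: bounds and identification. *Proceedings of UAI* (posted on arXiv in 2012).

Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika*, 101, 423–437.

Leung, D., Drton, M. and Hara, H. (2016). Identifiability of directed Gaussian graphical models with one latent source. *Electronic Journal of Statistics*, 10, 394–422.

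Pearl, J. (2000). *Causality: Models, Reasoning, and Inference*. Cambridge University Press.

Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *Proceedings of AAAI*.

Stanghellini, E. (1997). Identification of a single-factor model using graphical Gaussian rules. *Biometrika*, 84, 241–244.

Stanghellini, E. and Vantaggi, B. (2013). Identification of discrete concentration graph models with one hidden binary variable. *Bernoulli*, 19, 1920–1937.

Tian, J. and Pearl, J. (2002). A general identification condition for causal effects. *Proceedings of AAAI*.

Vicard, P. (2000). On the identification of a single-factor model with correlated residuals. *Biometrika*, 87, 199–205.

Zhou, Y. and Tchetgen Tchetgen, E. (2024). Causal inference for a hidden treatment. arXiv preprint.
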